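# Weak Adaptivity Is a Matter of Sample Size: Sharp Generalization Rates for Zeroth-Order Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) Adam fine-tunes large models from loss values alone. The *weak adaptivity hypothesis* behind MeZO-A³dam holds that the constant $\delta$ in Adam's denominator should grow with the dimension $d$. However, raising $\delta$ also shortens the steps. We keep the effective step size fixed and ask how large $\delta$ must be to prevent overfitting. For smooth, Lipschitz, bounded losses, $n$ examples and a constant total effective step size, we determine the worst-case generalization error of ZO-Adam in high dimension:
$$\widetilde\Theta\big(n^{-1/2}+\min\{1,\delta^{-2}\}\big).$$
The upper bound is polylogarithmic in $d$ and in the number of steps, and the lower bound needs only polynomial dimension. Thus adaptivity does have to be weakened, but the threshold is $\delta\approx n^{1/4}$, and no power of $d$ is required. At $\delta=1$, where first-order Adam has error $O(1/n)$, ZO-Adam can overfit almost completely. The cause is an interaction between momentum and the preconditioner that turns isotropic noise into a drift.

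## 1 Introduction

MeZO (Malladi et al., 2023) showed that forward passes suffice to fine-tune language models, and that low effective rank allows step sizes that do not shrink with $d$. MeZO-A³dam (Anonymous, n.d.) feeds the same gradient estimate to Adam (Kingma & Ba, 2015) and enlarges the adaptivity parameter $\delta$. Its generalization analysis asks for $\delta$ of order $d^{2/3}$.

That analysis leaves the role of adaptivity open. For large $\delta$, Adam with learning rate $\alpha$ has effective step size about $\alpha/\delta$. The convergence theorem of MeZO-A³dam takes $\alpha\propto\delta$, whereas its stability theorem does not rescale $\alpha$. The stable algorithm therefore takes effective steps that vanish as $d$ grows. Stability bounds for ZO-SGD similarly require steps that shrink with $d$, or become vacuous after one epoch (Nikolakakis et al., 2022).

We therefore ask: *at a fixed effective step size, does adaptivity itself make ZO-Adam overfit, and which $\delta$ prevents it?*

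Table 1: Generalization guarantees for ZO methods after $T$ steps on smooth nonconvex losses.

| Analysis | Method | Effective step | Upper bound | Matching lower bound |
|---|---|---|---|---|
| Nikolakakis et al. | ZO-SGD | $1/(T\sqrt d)$ | $1/n$ | ✗ |
| Nikolakakis et al. | ZO-SGD | $1/t$ | $T/n$ | ✗ |
| MeZO-A³dam, as stated | Adam, $\beta_1,\beta_2\to1$, $\delta\propto d^{2/3}$ | $1/(td^{2/3})$ | $T^q/n$, $q<1$ | ✗ |
| **This work** | Adam, fixed $\beta_1,\beta_2$, any $\delta$ | $1/T$ | $\widetilde O(n^{-1/2}+\delta^{-2})$ | ✓ |

We make three contributions.

- We bound the generalization error of the exact, bias-corrected algorithm, with no assumption on the Hessian's rank or on the preconditioner (Theorem 4.1).
- We construct losses that attain this bound up to logarithms for every $\delta$, including at the default $(\beta_1,\beta_2)=(0.9,0.999)$ (Theorem 4.2).
- We conclude that, for generalization, the weak adaptivity hypothesis holds with the sample size in place of the dimension (Corollary 4.1).

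## 2 Preliminary: Zeroth-Order Adam

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and let $\theta_0=0\in\mathbb R^d$.

**Definition 2.1 (Two-point estimate).** At step $t$, draw $i_t$ uniformly from $[n]$ and $u_t\sim\mathcal N(0,I_d)$ independently, and set
$$c_t=\frac{\mathcal L(\theta_{t-1}+\mu u_t;z_{i_t})-\mathcal L(\theta_{t-1}-\mu u_t;z_{i_t})}{2\mu},\qquad g_t=c_tu_t.$$

**ZO-Adam.** Let $p_{t,s}=(1-\beta_1)\beta_1^{t-s}/(1-\beta_1^t)$, and define $p'_{t,s}$ likewise from $\beta_2$. With coordinatewise operations,
$$\hat m_t=\sum_{s\le t}p_{t,s}g_s,\qquad \hat v_t=\sum_{s\le t}p'_{t,s}g_s^2,\qquad \theta_t=\theta_{t-1}-\alpha\frac{\hat m_t}{\sqrt{\hat v_t}+\delta}.$$
This is MeZO-A³dam with batch size one and arbitrary $\delta$.

**Effective step size.** For gradients of norm at most one, we call $\eta=\alpha/\max\{1,\delta\}$ the effective step size. When $\delta\ge1$,
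$$\theta_t-\theta_{t-1}=-\eta\,\hat m_t+\eta\,\hat m_t\frac{\sqrt{\hat v_t}}{\delta+\sqrt{\hat v_t}}.\tag{1}$$
Varying $\delta$ at fixed $\eta$ changes only the second term, which contains all the adaptivity.

## 3 How Adaptivity Affects Generalization

This section explains the two mechanisms informally. The proofs are in the Appendix.

### 3.1 Momentum and the Preconditioner Form a Ratchet

Momentum spreads the displacement $-\eta c_tu_t$ over several steps. If a large estimate arrives in the meantime, the preconditioner grows and shortens the remaining displacement by a fraction of order $1/\delta$. A loss that causes this braking more often after unfavorable displacements creates a drift of order $1/\delta$.

Such a reaction appears to require a nonsmooth loss. In high dimension it does not. The norm of the iterate measures the accumulated noise very precisely, so a smooth radial function can amplify a tiny signal within one step. We use this to steer the iterate toward a codeword for the whole training set. A smooth loss can drop by order $\delta^{-2}$ over a distance of $1/\delta$.

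### 3.2 Why the Dimension Drops Out

The adaptive term in (1) can have norm $\eta\sqrt d/\delta$, so comparing trajectories directly costs a power of $d$. We instead show that, for Lipschitz test functions, its accumulated effect is close to a coordinatewise monotone transformation of Gaussian noise. Few such transformations can occur. The comparison rests on the following variant of the Maurey–Pisier interpolation argument (Pisier, 1986).

**Lemma 3.1.** *Let $Y^1,\dots,Y^m$ be independent real processes on $[0,1]$. Suppose that $Y^i$ has $b_i$-Lipschitz paths and that the law of $Y^i_\tau$ does not depend on $\tau$. For $h\in C^1(\mathbb R^m)$, with $0/0=0$, let*
$$M=\int_0^1\frac{|\frac{d}{d\tau}h(Y_\tau)|}{(\sum_ib_i^2\,\partial_ih(Y_\tau)^2)^{1/2}}\,d\tau.$$
*Then $\mathbb E\,e^{M^2/4}\le\sqrt2$.*

## 4 Theory

We use the following conditions, for every $z$.

- **(G-1)** $\nabla\mathcal L(\cdot;z)$ is 1-Lipschitz.
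- **(G-2)** $\mathcal L(\cdot;z)$ is 1-Lipschitz.
- **(G-3)** $|\mathcal L(\cdot;z)|\le1$.

Fix $\beta_1,\beta_2\in[0,1)$ and $\Lambda>0$. Constants $C$ depend only on these three numbers. The remaining parameters are
$$\eta=\Lambda/T,\qquad 0<\mu\le n^{-1/4}d^{-3/2}.\tag{2}$$

**Definition 4.1 (Generalization error).** Let $\Gamma(\theta)=\mathbb E_{z\sim\mathcal D}\mathcal L(\theta;z)-\frac1n\sum_i\mathcal L(\theta;z_i)$ and $\epsilon_{\rm gen}=\mathbb E\,\Gamma(\theta_T)$.

### 4.1 Upper Bound

**Theorem 4.1.** *Under (G-1)–(G-3) and (2), for all $n,d,T$ and $\delta>0$,*
$$\mathbb E|\Gamma(\theta_T)|\le C\log^C(2ndT)\,\big(n^{-1/2}+\min\{1,\delta^{-2}\}\big).$$

**On the dimension.** The bound remains informative when $d\gg T\gg n$, as in fine-tuning. In that regime both uniform convergence and bounds of order $T/n$ are vacuous.

### 4.2 Lower Bound

**Theorem 4.2.** *Let $0<\beta_1\le\beta_2<1$ with $\beta_1$ rational. There is $C$ such that the following holds under (2). For all $n\ge C$, $T\ge n^3$, $d\ge T^C$ and $\delta>0$, some distribution and some loss satisfying (G-1)–(G-3) give*
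$$\epsilon_{\rm gen}\ge(\log T)^{-C}\,\big(n^{-1/2}+\min\{1,\delta^{-2}\}\big).$$

The two theorems immediately give the threshold.

**Corollary 4.1.** *In the setting of Theorem 4.2 with $d\le n^{O(1)}$, the worst-case error is $\widetilde\Theta(n^{-1/2}+\min\{1,\delta^{-2}\})$. Up to logarithms, it attains its smallest order exactly when $\delta\ge n^{1/4}$.*

**On first-order Adam.** The overfitting is caused by the ZO estimate. With exact gradients and $\delta\ge1$, the right side of (1) is $\eta(p_{t,s}+\sqrt{p'_{t,s}})$-Lipschitz in $g_s$, and these weights are summable. On neighboring datasets, $D_t=\max_{s\le t}\mathbb E\|\theta_s-\theta'_s\|$ therefore satisfies $D_t\le(1+C\eta)D_{t-1}+C\eta/n$. The stability argument of Hardt et al. (2016) gives error $O(1/n)$. In contrast, ZO-Adam at $\delta=1$ can have error $(\log T)^{-C}$.

**On the scope.** The results concern batch size one and constant $\Lambda$, and the upper bound grows exponentially in $\Lambda$. The hard losses are artificial, and we have not optimized the exponents $C$. We do not address which $\delta$ is best for optimization.

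## 5 Conclusion

At a fixed effective step size, adaptivity adds order $\delta^{-2}$ to the worst-case generalization error of ZO-Adam, up to logarithms. Weakening it is therefore necessary in the worst case, and $\delta\approx n^{1/4}$ suffices. Whether the ratchet appears on the losses of real networks remains open.

## References

Anonymous. MeZO-A³dam: Memory-efficient zeroth-order Adam with adaptivity adjustments for fine-tuning LLMs. Manuscript under review, n.d.

F. J. Cao, L. Dinis, J. M. R. Parrondo. Feedback control in a collective flashing ratchet. *Physical Review Letters*, 2004.

H. Dbouk, N. Gazagnadou, M. Reisser, C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

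D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.

M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

X. Liu, H. Zhang, B. Gu, H. Chen. General stability analysis for zeroth-order optimization algorithms. *ICLR*, 2024.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

H. Nguyen, H. Pham, S. J. Reddi, B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970, 2022.

K. Nikolakakis, F. Haddadpour, D. Kalogerias, A. Karbasi. Black-box generalization: Stability of zeroth-order learning. *NeurIPS*, 2022.

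G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. Preprint, 2024.

M. Song et al. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

# Appendix

## A Related Work

**Generalization.** Nikolakakis et al. (2022) and Liu et al. (2024) prove stability bounds for non-adaptive ZO methods. Nguyen et al. (2022) treat first-order adaptive methods with $\beta_1=0$. The closest statement to ours is Theorem 4.2 of Anonymous (n.d.). We do not rely on it: its proof uses $\mathbb E\|\langle a,u\rangle u\|^2=3\|a\|^2$ (Lemma C.6 there), while the correct value is $(d+2)\|a\|^2$.

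**ZO dynamics.** Dbouk et al. (2026) argue that the ZO preconditioner carries little coordinatewise information, and Song et al. (2026) study mean-square linear stability. Gupta et al. (2025) show that ZO noise alone does not ensure privacy.

**Borrowed ideas.** The upper bound uses a Brownian time change, Maurey's sampling method (Pisier, 1981), sample compression (Littlestone & Warmuth, 1986) and chaining. The lower bound resembles feedback ratchets in physics (Cao et al., 2004). Its codewords follow Feldman (2016), and storing the sample in the iterate follows Schliserman et al. (2024).

## B Proof of Theorem 4.1

Notation is local to each appendix. Let
$$N=2ndT,\qquad\lambda=\log N,\qquad\ell=\lceil\lambda^2\rceil,\qquad\rho=\delta^{-1}+n^{-1/4}.$$
The symbols $\lesssim$ and $\widetilde O$ hide factors $C\lambda^C$. "With high probability" (whp) means outside an event of probability $\lesssim n^{-1/2}$. It suffices to prove $|\Gamma(\theta_T)|\lesssim\rho^2$ whp.

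We may assume that $N$ is large and that $\delta$ exceeds any fixed power of $\lambda$, since otherwise the bound is trivial. We may assume $T\ge\sqrt n$, since an output that uses at most $T$ examples has $\mathbb E|\Gamma|\le2T/n+n^{-1/2}$. Finally, mollification preserves (G-1)–(G-3), and the iterates are continuous under uniform convergence of the loss. So we may assume that the loss is $C^2$.

**Proof of Lemma 3.1.** For each rational $\kappa\ne0$, $\mathbb Ee^{\mathrm i\kappa Y^i_\tau}$ is constant in $\tau$. Differentiating shows that, for almost every $\tau$, $\mathbb E[\dot Y^i_\tau e^{\mathrm i\kappa Y^i_\tau}]=0$ for all such $\kappa$. Hence $\mathbb E[\dot Y^i_\tau\mid Y^i_\tau]=0$.

Given $Y_\tau$, the velocities are therefore independent, centered and bounded by $b_i$. By Hoeffding's lemma, the integrand defining $M$ is the absolute value of a 1-sub-Gaussian variable $X$. Thus $\mathbb Ee^{X^2/4}\le\sqrt2$, and Jensen's inequality in $\tau$ finishes the proof. ∎

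### B.1 Separating Noise from Signal

We construct the run from a Brownian motion $W$ in $\mathbb R^d$ and standard normal variables $Z_t$, all independent of each other and of $S$ and $(i_t)$.

Write $\nabla_t=\nabla\mathcal L(\theta_{t-1};z_{i_t})=\|\nabla_t\|e_t$ with $\|e_t\|=1$. Let $a_t$ be the least positive multiple of $N^{-10}$ that is at least $\min\{\|\nabla_t\||Z_t|,\lambda\}$. Define
$$Q_t=\sum_{s\le t}a_s^2,\qquad x_t=a_tw_t=W(Q_t)-W(Q_{t-1}),$$
$$u_t=Z_te_t+\operatorname{sgn}(Z_t)\big(w_t-\langle e_t,w_t\rangle e_t\big).$$
By the strong Markov property, the $w_t$ are i.i.d. standard Gaussian and independent of $S$, and the $u_t$ have the required law. Moreover,
$$\langle\nabla_t,u_t\rangle u_t=\|\nabla_t\||Z_t|w_t+\xi_t\nabla_t,\qquad \xi_t=Z_t^2-|Z_t|\langle e_t,w_t\rangle.$$
The sequence $a=(a_t)$ has $e^{\widetilde O(T)}$ possible values.

Let $\Phi_t(x)$ be the value of $-\hat m_t\sqrt{\hat v_t}/(\delta+\sqrt{\hat v_t})$ on the following inputs: $x_s$ clipped coordinatewise to $[-\lambda^3,\lambda^3]$ for $t-\ell<s\le t$, and zero for earlier $s$. This function acts coordinatewise and is $2\lambda^3/\delta$-Lipschitz in each argument. Put $\varepsilon=2\ell\lambda^3/\delta$. We may assume $\varepsilon\lambda^2\le1/100$.

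Let $P_{s,t}=1$ if $\ell<s\le t-\ell$, and $P_{s,t}=\sum_{r=s}^tp_{r,s}$ otherwise. The *noise path* is
$$\Psi_t=-\eta\sum_{s\le t}\big(P_{s,t}x_s+\Phi_s(x)\big).$$

**Lemma B.1.** *Whp, $\sum_t|\xi_t|\le3T$ and $\max_t\|\theta_t-\Psi_t+\eta\sum_{s\le t}\xi_s\nabla_s\|\lesssim\rho$.*

*Proof.* The $\xi_t$ are i.i.d. with $\mathbb E|\xi_t|<2$ and finite variance, so Chebyshev's inequality gives the first claim.

Whp, all $Z_t$, all $\langle e_t,w_t\rangle$ and all coordinates of $u_t,w_t$ are bounded by $\lambda$. Smoothness gives $|c_t-\langle\nabla_t,u_t\rangle|\le\mu\|u_t\|^2/2$. So clipping is inactive, and $\|g_t-x_t-\xi_t\nabla_t\|\lesssim n^{-1/4}$. In particular, $\|\Phi_t(g)-\Phi_t(x)\|\lesssim1/\delta$.

Now sum (1). Dropping inputs older than $\ell$ from the adaptive term, and using $P_{s,t}$ for the exact linear weights, costs $N^{O(1)}e^{-\ell/C}$. For each $t$, at most $2\ell$ weights $P_{s,t}$ differ from one. Replacing them by one in the terms $\xi_s\nabla_s$ costs $\widetilde O(1/T)$. ∎

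A *$k$-sketch* $\mathsf s$ is a list of at most $k$ triples $(s,i,\varsigma)\in[T]\times[n]\times\{\pm1\}$. For a path $\psi$, define $\Theta_{\mathsf s}(\psi)=\vartheta_T$ by
$$\vartheta_t=\psi_t-\frac{3\Lambda}{k}\sum_{(s,i,\varsigma)\in\mathsf s,\ s\le t}\varsigma\,\nabla\mathcal L(\vartheta_{s-1};z_i).$$
This map reads $\psi$ at no more than $k+1$ times. By Grönwall's inequality, it is $e^{3\Lambda}$-Lipschitz for the norm $\max_t\|\psi_t\|$.

**Lemma B.2.** *On the event of Lemma B.1, for every $k$ there is a $k$-sketch $\mathsf s_k$ with $\|\Theta_{\mathsf s_k}(\Psi)-\theta_T\|\lesssim k^{-1/2}+\rho$.*

*Proof.* Make $k$ independent draws. Each gives $(s,i_s,\operatorname{sgn}\xi_s)$ with probability $|\xi_s|/(3T)$, and nothing with the remaining probability. Apply Hoeffding's inequality for vectors and a union bound over $t$. For some outcome, every sampled partial sum $\frac{3\Lambda}k\sum\varsigma\nabla_s$ is within $\widetilde O(k^{-1/2})$ of $\eta\sum_{s\le t}\xi_s\nabla_s$. Then $(\theta_t)$ solves the sketch recursion for a path within $\widetilde O(k^{-1/2}+\rho)$ of $\Psi$. ∎

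### B.2 Replacing the Adaptive Term by a Monotone Map

In this subsection, $a$ is deterministic and $x_t=a_tw_t$. Fix times $0=t_0<\dots<t_m=T$ with $m\le3k+1$. They cut $[T]$ into blocks $B_j=(t_{j-1},t_j]$.

Call an index *pinned* if it is within $\ell$ of some $t_j$, and *free* otherwise. Let $\sigma_j^2$ be the sum of $a_s^2$ over the free indices of $B_j$. While some free $s\in B_j$ has $a_s^2>\sigma_j^2/\lambda^6$, pin the first such index and update $\sigma_j$. Each operation multiplies $\sigma_j^2$ by at most $1-\lambda^{-6}$. Since $a_s\ge N^{-10}$, only $\widetilde O(k)$ indices are pinned in total.

Condition on the pinned vectors $x_s$, and put
$$X_j=\sum_{s\in B_j\text{ free}}x_s+\sum_{s\in B_j}\Phi_s(x).$$
Then $\Psi_{t_j}$ equals $-\eta(X_1+\dots+X_j)$ plus a fixed linear combination of pinned vectors. The entries of the $X_j$ are conditionally independent across blocks and coordinates. Blocks without free indices are constant and need no treatment.

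Write an entry of any other block as
$$X=\bar X+\sigma(\zeta+V),\qquad \zeta=\sigma^{-1}\sum_{s\text{ free}}a_sw_s\sim\mathcal N(0,1),$$
where $\sigma=\sigma_j$ and $\bar X$ is the conditional mean. The variable $V$ is centered, and $|\partial V/\partial w_s|\le\varepsilon a_s/\sigma$. In particular, $V$ is $\varepsilon$-Lipschitz.

Define $\widetilde V$ by clipping $V$ to $[-\varepsilon\lambda,\varepsilon\lambda]$ and multiplying by $\min\{1,(\lambda+1-|\zeta|)_+\}$. Gaussian concentration gives $\mathbb P(\widetilde V\ne V)\le4e^{-\lambda^2/2}$. Let $q$ be the increasing map for which $q(\zeta)$ has the law of $\zeta+\widetilde V$.

**Lemma B.3.** *We have $|q(x)-x|\le\varepsilon\lambda$. There is a process $Y_\tau$ from $Y_0=q(\zeta)$ to $Y_1=\zeta+\widetilde V$ whose paths are $C\varepsilon\lambda$-Lipschitz and whose law does not depend on $\tau$.*

*Proof.* Fix the part of the free variables that is orthogonal to $\zeta$. The map $\zeta\mapsto\zeta+\tau\widetilde V$ has slope in $[1/2,2]$, moves points by at most $\varepsilon\lambda$, and is the identity outside $[-\lambda-1,\lambda+1]$. Since $\varepsilon\lambda^2\le1/100$, the density of $\zeta+\tau\widetilde V$ is everywhere within a constant factor of the standard normal density.

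Let $q_\tau$ be the increasing transport from $\mathcal N(0,1)$ to this law. It is the identity outside the same interval, and comparing quantiles gives $\|q_\tau-q_{\tau'}\|_\infty\le\varepsilon\lambda|\tau-\tau'|$. Its derivative is a ratio of densities, and so lies in $[1/C,C]$. Take $Y_\tau=q_1(q_\tau^{-1}(\zeta+\tau\widetilde V))$. ∎

**Lemma B.4.** *The sequences $a$ split into $e^{\widetilde O(k)}$ classes with the following property. Two sequences in one class have the same pinned set and the same $\sigma_j$. At any common pinned values, they satisfy $|\bar X-\bar X'|\le N^{-10}$, and $|q(x)-q'(x)|\le N^{-10}$ for $|x|\le\lambda/2$. Here primes refer to the second sequence.*

*Proof.* Let $J=\lceil\lambda^7\rceil$. The entry $X$ is a sum over $s\in B_j$ of terms that depend only on the inputs in $(s-\ell,s]$. Expand each of its first $J$ cumulants into joint cumulants of these terms. A joint cumulant vanishes if its sorted indices contain a gap of at least $\ell$.

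A nonzero joint cumulant that involves a pinned input is determined by the pinned values and by the $a_s$ within $(J+1)\ell$ of the pinned set. The sum of the other joint cumulants does not depend on the pinned values, and has size at most $e^{\widetilde O(1)}$.

A class records the pinned set, these nearby $a_s$, the $\sigma_j$, and the $J$ remaining sums for each block, rounded to precision $\exp(-\lambda^{C_1})$. This gives $e^{\widetilde O(k)}$ classes and proves the claim about $\bar X$.

*Low frequencies.* The first $J$ moments of $\zeta+V$ are polynomials in its cumulants, with Lipschitz constant $e^{\widetilde O(1)}$ on the relevant range. Also $\mathbb E|\zeta+V|^J\le(C\sqrt J)^J$. For large $C_1$, Taylor expansion therefore shows that the characteristic functions of $\zeta+V$ and $\zeta'+V'$ differ by at most $e^{-\lambda^3}$ on $|\kappa|\le\lambda^3$.

*High frequencies.* Choose a residue class of free indices modulo $\ell$ with $\sum a_s^2\ge\sigma^2/\ell$, and condition on all other inputs. Then $\zeta+V$ is a sum of independent functions of the chosen $w_s$, with slopes in $[b_s/2,2b_s]$, where $b_s=a_s/\sigma$.

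The law of each summand dominates a constant multiple of the uniform law on an interval of length $b_s$. Its characteristic function thus has modulus at most $\exp(-\min\{\kappa^2b_s^2,1\}/C)$. Since $b_s^2\le\lambda^{-6}$, the product is at most $\exp(-\lambda^6/(C\ell))$ for $|\kappa|\ge\lambda^3$.

*Quantiles.* The difference $\Delta$ of the characteristic functions now satisfies $|\Delta(\kappa)|\le\min\{e^{-\lambda^3},C|\kappa|\}$ everywhere. Both densities are bounded by $C$, because $\zeta+V$ has slope at least $1/2$ in $\zeta$. Esseen's inequality (Feller, 1971, XVI.3) bounds the Kolmogorov distance by
$$\frac1\pi\int_{-K}^K\Big|\frac{\Delta(\kappa)}{\kappa}\Big|\,d\kappa+\frac CK.$$
Take $K=e^{\lambda^2}$. After $V,V'$ are replaced by $\widetilde V,\widetilde V'$, the distance is at most $Ce^{-\lambda^2/2}$. On $[-\lambda/2-1,\lambda/2+1]$, the resulting densities are at least $e^{-(\lambda/2+1)^2/2}/C$. Dividing gives the bound on the quantiles. ∎

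### B.3 Proof of the Theorem

Fix a power of two $k\le2\sqrt n$. Consider a sequence $a$, a $k$-sketch $\mathsf s$ and a $2k$-sketch $\mathsf s'$. There are $e^{\widetilde O(T)}$ such triples. Apply Section B.2 to the times read by the two sketches, and define two modifications of $\Psi$ at those times.

- The path $\psi^\tau$ uses $\bar X+\sigma Y_\tau$ for each entry $X$.
- The path $\psi^\circ$ uses $\bar X'+\sigma q'(\zeta)$, where primes refer to a fixed representative of the class of $a$.

Steps 1 and 2 hold simultaneously for all triples, and hence for the random triple of the run.

**Step 1: endpoints.** With operations applied to the $d$ entries of each block, let
$$U=\eta\sum_j\sigma_j\big\||V_j-\widetilde V_j|+\varepsilon\lambda(|\zeta_j|-\lambda/4)_+\big\|.$$
By Lemmas B.3 and B.4, the distances from $\Psi$ to $\psi^1$ and from $\psi^0$ to $\psi^\circ$ are at most $2U+1/N$.

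Given the pinned values, $U$ has mean at most $1/N$. Its Lipschitz constant in the free variables is at most $C\varepsilon\lambda\eta(\sum_j\sigma_j^2)^{1/2}\lesssim\varepsilon/\sqrt T$. Gaussian concentration and a union bound over the triples give $U\lesssim\rho$ whp.

**Step 2: interpolation.** Let $H$ be a $C^1$ function of the pair $(\Theta_{\mathsf s}(\psi^\tau),\Theta_{\mathsf s'}(\psi^\tau))$, possibly depending on $S$. Its gradient with respect to the $Y$-variables of block $j$ has norm at most $C\eta\sigma_j\|\nabla H\|$. Apply Lemma 3.1 conditionally on $S$ and the pinned values. The same union bound gives, whp,
$$\int_0^1\frac{|dH/d\tau|}{\|\nabla H\|}\,d\tau\lesssim\frac{\varepsilon}{\sqrt T}\cdot\sqrt T\lesssim\rho.\tag{3}$$

First take $H$ to be the squared distance between the two points, or $\|\nabla\Gamma\|^2$ at either point. In these cases $\|\nabla H\|\le C\sqrt H$, so $\sqrt H$ varies by $\widetilde O(\rho)$ along the interpolation. Then take $H=\Gamma$ at either point.

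Write $\vartheta=\Theta_{\mathsf s}(\Psi)$ and $o=\Theta_{\mathsf s}(\psi^\circ)$, and define $\vartheta',o'$ from $\mathsf s'$. Step 1, (3) and the smoothness of $\Gamma$ yield
$$\begin{aligned}\|o-o'\|&\le\|\vartheta-\vartheta'\|+\widetilde O(\rho),\\ \|\nabla\Gamma(\vartheta)\|&\le\|\nabla\Gamma(o)\|+\widetilde O(\rho),\\ |\Gamma(\vartheta)-\Gamma(o)|&\lesssim\rho\,(\|\nabla\Gamma(o)\|+\rho).\end{aligned}\tag{4}$$
The last two bounds also hold for the primed points.

**Step 3: compression.** Take the actual sequence $a$. The pinned vectors and the vectors $\sigma_j\zeta_j$ are sums of increments of $W$ between the times $Q_{s-1},Q_s$ with $s$ pinned. These times lie on a grid of polynomial size.

Hence $(o,o')$ belongs to a list of $e^{\widetilde O(k)}$ pairs, indexed by the sketches, the class and these grid values. Each listed pair depends only on $W$ and on at most $3k$ specified examples. The other examples are independent of it. Hoeffding's inequality over the list gives, whp,
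$$|\Gamma(o)|+\|\nabla\Gamma(o)\|\lesssim\sqrt{k/n},\qquad|\Gamma(o)-\Gamma(o')|\lesssim\|o-o'\|\sqrt{k/n}.\tag{5}$$
The first bound also holds at $o'$.

**Step 4: chaining.** Let $\vartheta^{(k)}=\Theta_{\mathsf s_k}(\Psi)$. Since $\sqrt{k/n}\lesssim\rho$, Lemma B.2, (4) and (5) give $\|\nabla\Gamma(\vartheta^{(k)})\|\lesssim\rho$ and
$$|\Gamma(\vartheta^{(k)})-\Gamma(\vartheta^{(2k)})|\lesssim\rho^2+(k^{-1/2}+\rho)\sqrt{k/n}\lesssim\rho^2.$$
They also give $|\Gamma(\vartheta^{(1)})|\lesssim\rho^2$. For the largest $k$ we have $\|\theta_T-\vartheta^{(k)}\|\lesssim\rho$, so smoothness gives $|\Gamma(\theta_T)-\Gamma(\vartheta^{(k)})|\lesssim\rho^2$. Summing over the $O(\lambda)$ values of $k$ proves the theorem. ∎

## C Proof of Theorem 4.2

Until Section C.5, assume $1\le\delta\le n^{1/4}$. Put
$$\beta=\beta_1,\qquad\lambda=\log T,\qquad\ell=\lceil\lambda^2\rceil,\qquad\gamma=\lambda^{-C_0}.$$
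Let $h\asymp T^{-C_1}$ be a power of two. The constants $C_0,C_1$ are large. The symbols $\lesssim$ and $\widetilde O$ hide powers of $\lambda$ that do not depend on $C_0$, so $\widetilde O(\gamma)=o(1)$.

We discard events of probability $T^{-\omega(1)}$ without comment. This does not affect our estimates of expectations, since the variables involved have polynomially bounded moments.

Let $z$ be uniform on $[2n]$. By a volume argument, there are unit vectors $e_b\in\mathbb R^k$, indexed by the subsets $b\subseteq[2n]$, with $k=O(n)$ and pairwise inner products at most $1/2$. Let $b(S)$ be the set of sampled values, and let $e=e_{b(S)}$. Split the parameter as
$$\theta=(x,p,r,y)\in\mathbb R^D\times\mathbb R\times\mathbb R^{2n}\times\mathbb R^k.$$
The block $x$ will measure the noise, $p$ will supply gradients, $r$ will record $S$, and $y$ will drift toward $e$. We may assume that all coordinates of $u_t$ outside the $x$-block are bounded by $\lambda$.

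### C.1 The Clock

The update rule gives
$$\theta_t=-\eta\sum_{s\le t}c_su_s\odot A_{s,t},\qquad A_{s,t}=\sum_{i=s}^t\frac{p_{i,s}}{1+\sqrt{\hat v_i}/\delta}.$$
The weights $A_{s,t}$ are bounded by $C$ and increase with $t$. They depend only on the $|c_i|$ and $|u_i|$.

Define the *clock* $Q_t=\sum_{s\le t}c_s^2\,\mathbb E[u_s^2A_{s,t}^2]$. The expectation is over independent scalar Gaussians $u_i$, with the $c_i$ held fixed.

**Lemma C.1.** *If all $|c_s|\le\gamma\lambda$, then*
$$c_t^2/C\le Q_t-Q_{t-1}\le C\sum_{s\le t}\beta^{t-s}c_s^2,\qquad 1/C\le\frac{\partial Q_t}{\partial(c_t^2)}\le C.$$

*Proof.* The first bounds follow from $\mathbb E[u_t^2A_{t,t}^2]\asymp1$ and $0\le A_{s,t}-A_{s,t-1}\le p_{t,s}$. The derivative equals $\mathbb E[u_t^2A_{t,t}^2]$ plus a contribution through $\hat v_t$. Since $p_{t,s}\le Cp'_{t,s}$, that contribution has magnitude at most
$$C\,\mathbb E\Big[u_t^2\sum_sp_{t,s}c_s^2u_s^2/\sqrt{\hat v_t}\Big]\le C\,\mathbb E\big[u_t^2\sqrt{\hat v_t}\big]\le C\gamma\lambda.\qquad∎$$

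In particular, suppose $c_t=a_tZ_t$, where $a_t>0$ is determined by the past and $Z_t$ is a fresh standard normal variable. For every set $E$ of Lebesgue measure $|E|$,
$$\mathbb P(Q_t\in E\mid\text{past})\le C\sqrt{|E|}/a_t.\tag{6}$$

Let $F_i(c^2)$ be the advance of the clock over $i$ steps when the first estimate has coefficient $c$, all earlier and later coefficients vanish, and bias corrections are omitted. Differentiating its formula gives
$$F_i'(c^2)=q_i+O(|c|),\qquad q_i=(1-\beta^i)^2.$$
For a small constant $\kappa_0$, cut $[\gamma^4,(1+\kappa_0)\gamma^4]$ into intervals of length $h$. Let $\mathcal C$ be the union of every second interval. The sets $F_1(\mathcal C)$ and $F_2(\mathcal C)$ are disjoint subsets of $[0,2\gamma^4)$. Each alternates intervals and gaps of length $\asymp h$.

### C.2 An Ideal Process

We first prescribe $c_t=a_tZ_t$ directly. Section C.4 realizes this process by a loss. Let $j_0=\lfloor\gamma^2T/C\rfloor$ and $K=\lfloor\gamma^{30}T\rfloor$.

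While $Q_{t-1}<j_0-1/2$, the process is *writing*. Then $a_t=\gamma$, and $-Z_t$ is the coordinate of $u_t$ belonging to $r_{z_{i_t}}$. Afterwards, $Z_t$ is the $p$-coordinate of $u_t$. Once $Q_{t-1}\ge j_0+K-h^4$, the process is *parked* and $a_t=0$.

In between, choose the integer $j$ with $Q_{t-1}-j\in[-1/2,1/2)$ and use the following table.

| Step type | Range of $Q_{t-1}-j$ | $a_t^2$ |
|---|---|---|
| approach | $[-2^{i+1}h^4,-2^ih^4)$, $i\ge0$ | $\gamma^62^ih^4$ |
| gate | $[-h^4,0)$ | $\gamma^{26}h^4$ if $\cos\vartheta>0$ (*open*), else $\gamma^6h^4$ |
| launch | $[0,\gamma^{20}h^4)$ | $\gamma^4$ |
| sensor | $F_1(\mathcal C)$ | $\gamma^2h$ if $\sin\vartheta<0$ (*keep*), else $h$ (*cancel*) |
| brake | $F_2(\mathcal C)$ | $\gamma^2$ |
| cruise | the rest of $[0,1/2)$ | $\gamma^6$ |

The *phase* is
$$\vartheta=\frac{\langle e,y_{t-1}\rangle}{\eta(1-\beta)\gamma^2}+\varphi_j+\iota_I.$$
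The offsets $\varphi_j$ are independent and uniform on $[0,2\pi]$. To define $\iota_I$, subdivide all ranges into cells $I$ of length at most $T^{-C_2}$, with $C_2$ large. Give each cell an independent $\iota_I$, uniform on $[0,1/T]$, and use the cell containing $Q_{t-1}$.

Let $t_j$ be the first time with $Q_t\ge j-h^4$. *Cycle $j$* consists of the steps in $(t_j,t_{j+1}]$.

**Lemma C.2.**

*(a) The clock enters every gate and needs more than $\ell$ steps to reach its midpoint. If $Q_t$ or $Q_{t-1}$ lies in a gate, or $t$ is the parking time, then $\sum_{s\le t}\beta_2^{(t-s)/2}|c_s|\lesssim\gamma h^2$.*

*(b) If a gate stays open, a launch follows.*

*(c) Writing takes between $T/C$ and $T/2$ steps. Each cycle takes $\widetilde O(\gamma^{-26})$ steps, and parking occurs before $T$.*

*Proof.* (a) Let $\Delta_t=\max\{h^4,\lfloor Q_t\rfloor+1-Q_t\}$, except that $\Delta_t=1/2$ in the writing range. We always have $a_t^2\le2\gamma^2\Delta_{t-1}$. We claim that $Q_t-Q_{t-1}\le\Delta_{t-1}/\ell^2$. If this holds before time $t$, then
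$$c_s^2\le2\gamma^2\lambda^2(1-\ell^{-2})^{-(t-s)}\Delta_{t-1}\qquad(s\le t).$$
Lemma C.1 now proves the claim at time $t$. The two bounds give (a).

(b) After $\ell$ open steps, all increments are $\lesssim\gamma^{26}h^4$. They are too small to skip the launch range.

(c) During writing, $Q_t\asymp\sum_sc_s^2$, which gives the first claim. Among any $\ell$ successive steps of one type, some step has $|Z_t|\ge1$. So a gate takes $\widetilde O(\gamma^{-26})$ steps, and each unit interval contains $\widetilde O(\gamma^{-6})$ approach, launch, brake and cruise steps.

It remains to bound a run of consecutive sensor steps. By Lemma C.1, each cancel step leaves the sensor range with probability at least $1/C$, so the run contains at most $\ell$ of them. After $\ell$ consecutive keep steps, increments are $\lesssim\gamma^2h$ and cannot skip a gap. A gap is then reached within $\widetilde O(\gamma^{-2})$ keep steps. Hence each cycle has $\widetilde O(\gamma^{-8})$ sensor steps. ∎

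**Lemma C.3.** *Suppose that $t$ is the only launch of a cycle, that its first brake is step $t+i'$ with $i'\le\ell$, and that step $t+i$ is a sensor step with $i<i'$. If $\kappa_0$ is small enough, then $(i,i')=(1,2)$.*

*Proof.* The steps between the launch and the brake have $|c_s|\lesssim\gamma^3$. Hence $Q_{t+m-1}-j=q_mc_t^2+\widetilde O(\gamma^6)$ for $m\le i'$. It follows that $q_{i'}/q_i=q_2/q_1+O(\kappa_0)+o(1)$.

Exact equality means $\beta^{i-1}+\beta^i-\beta^{i'-1}=1$. For $i=1$, this forces $i'=2$. For $i\ge2$, the rational root theorem excludes every rational $\beta\in(0,1)$, even when $i'=\infty$. Finally, $q_{i'}/q_i\to1$ uniformly as $i\to\infty$. So all other ratios stay a positive distance from $q_2/q_1$. ∎

### C.3 The Drift

Let $\mathbb E_j$ condition on $S$, all the $\iota_I$, the offsets before $j$, and the run up to $t_j$.

**Lemma C.4.** *There are scalars $b_j\ge\eta\gamma^3/(C\delta)$ such that*
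$$\big\|\mathbb E_j[y_{t_{j+1}}-y_{t_j}]-b_je\big\|\lesssim\eta\gamma^4/\delta.$$

*Proof.* Work conditionally and fix a unit vector $e'$. Here $u_s$ and $A_s=A_{s,t_{j+1}}$ denote $y$-blocks. Bias corrections are negligible after writing. By Lemma C.2(a), estimates from before the cycle contribute $\widetilde O(\eta\sqrt n\,h^2)$, which is also negligible.

**Step 1: terms of mean zero.** Let $\tau$ be the first step with $Q_\tau\ge j+2\gamma^4$. No later step of the cycle reads $y$. For $s\ge\tau$, replacing $u_s$ by $-u_s$ therefore leaves the cycle's coefficients and weights unchanged. These terms have mean zero.

Also, $c_s\mathbf 1\{s<\tau\}$ is independent of $u_s$. So the drift along $e'$ is the expectation of
$$\sum_{t_j<s<\tau}\eta c_s\langle e',u_s\odot(1-A_s)\rangle.\tag{7}$$
Up to a negligible error,
$$1-A_s=\sum_{i\ge0}(1-\beta)\beta^i\frac{\sqrt{\hat v_{s+i}}}{\delta+\sqrt{\hat v_{s+i}}}.$$

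**Step 2: a uniform estimate.** Let $\phi$ be a vector given by one of $\widetilde O(1)$ fixed formulas in the $c_i$ and $|u_i|$ with $|i-s|\le2\ell$. Suppose its Lipschitz constant in the $c_i$ is polynomial in $T$. Then
$$|\langle e',u_s\odot\phi\rangle|\lesssim\|\phi\|_\infty+T^{-5}.\tag{8}$$
Indeed, for fixed $c_i$ this is Hoeffding's inequality for the signs of $u_s$. A net of $e^{\widetilde O(1)}$ coefficient vectors makes it uniform.

By (8), term $s$ of (7) is $\lesssim(\eta/\delta)|c_s|\max_{|i-s|\le\ell}|c_i|$, up to a negligible error. Lemma C.1 gives $\sum_{t_j<s<\tau}c_s^2\le C\gamma^4$. Steps after $\tau$ have $|c_s|\lesssim\gamma^3$. Hence all products that do not involve $c_\tau$ contribute $\widetilde O(\eta\gamma^4/\delta)$, and the whole sum is $\widetilde O(\eta\gamma^3/\delta)$. We may therefore add or remove events of probability $\widetilde O(\gamma)$.

**Step 3: isolating the launch.** Let $\vartheta_0$ be the phase at the start of the cycle. It is uniform modulo $2\pi$, because $\varphi_j$ has not yet been used. The following events have probability $\widetilde O(\gamma)$.

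- The gate's decision changes. The phase varies by only $O(1/T)$ in the gate.
- A closed gate is followed by a launch. There are $\widetilde O(\gamma^{-6})$ closed steps, and by (6) each hits the launch range with probability $O(\gamma^7)$.
- There is a second launch, or the first brake ends below $j+2\gamma^4$. Both bounds follow from (6).

Outside these events, every step before $\tau$ other than the launch has $|c_s|\lesssim\gamma^3$. Moreover, $|c_\tau|\lesssim\gamma^2$ unless $\tau$ is a brake. So only a launch followed by a brake matters.

Let $t$ be the first launch and $\tau'$ the first brake, with $\tau'=\infty$ if there is none. For $\tau'\le t+\ell$ and $0\le i\le\ell$,
$$\sqrt{\hat v_{\tau'+i}}=\sqrt{(1-\beta_2)\beta_2^i}\,|c_{\tau'}u_{\tau'}|+\widetilde O(\gamma^2).$$
Consequently, in every coordinate,
$$1-A_t=\frac{\kappa}{\delta}\beta^{\tau'-t}|c_{\tau'}u_{\tau'}|+\widetilde O(\gamma^2/\delta),\qquad\kappa=\frac{(1-\beta)\sqrt{1-\beta_2}}{1-\beta\sqrt{\beta_2}}.$$
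Apply (8) to the error, restore the removed events, and average over the fresh Gaussians at $\tau'$. The drift along $e'$ becomes
$$\frac{2\kappa\eta\gamma}{\pi\delta}\,\mathbb E_j\big[c_t\langle e',u_t\rangle\beta^{\tau'-t};\ \cos\vartheta_0>0\big]+\widetilde O(\eta\gamma^4/\delta).\tag{9}$$

**Step 4: the sign of the drift.** Compute $t$ and $c_t$ from the run in which the gate stays open. They depend only on the $Z_s$, and are independent of $\vartheta_0$ and $u_t$. Condition on the $Z_s$ up to $t$.

If step $t+1$ is not a sensor step, Lemma C.3 shows that each event $\{\tau'=t+i\}$ with $i\le\ell$ is determined by the $Z_s$. Its contribution to (9) is zero.

If step $t+1$ is a sensor step, only $\tau'=t+2$ contributes. Lemmas C.1 and C.2(a) give
$$Q_t-j=F_1(c_t^2)+\widetilde O(h^2),\qquad Q_{t+1}-j=F_2(c_t^2)+\widetilde O(h^2)+O(c_{t+1}^2).$$
Exclude the event that $c_t^2$ is within $\gamma h$ of the boundary of $\mathcal C$, which has probability $O(\gamma)$. Then step $t+1$ is a sensor step exactly when $c_t^2\in\mathcal C$, an event of probability at least $1/C$. After *keep*, the brake follows. After *cancel*, Lemma C.1 shows that it follows with probability $\varpi\le1-1/C$. The number $\varpi$ does not depend on $\vartheta_0$ or $u_t$.

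Put $\xi=Z_t\langle e,u_t\rangle$. By (8), the sensor reads the phase $\vartheta_0-\xi+\widetilde O(\gamma^2)$. Over the uniform variable $\vartheta_0$,
$$\mathbb P\big(\cos\vartheta_0>0,\ \sin(\vartheta_0-\xi)<0\big)=\frac14+\frac{\arcsin(\sin\xi)}{2\pi}.$$
Thus the expectation in (9) equals
$$\frac{\beta^2\gamma^2}{2\pi}\langle e',e\rangle\,\mathbb E_j\big[(1-\varpi)\,\xi\arcsin(\sin\xi);\ c_t^2\in\mathcal C\big]+\widetilde O(\gamma^3).$$
On this event, $Z_t^2\in[1,2]$. Given the $Z_s$, Gaussian integration by parts yields
$$\mathbb E[\xi\arcsin(\sin\xi)]=Z_t^2\big(2\mathbb P(\cos\xi>0)-1\big)\ge0.4.$$
Since $e'$ was arbitrary, the lemma follows. ∎

Let $\rho=K\eta\gamma^3/(C\delta)\asymp\gamma^{33}/\delta$, so that $\sum_jb_j\ge\rho$. The errors in Lemma C.4 sum to $o(\rho)$. The displacement before the first gate and the sum of the centered cycle increments have second moment at most $\eta^2Tn\lambda^{O(C_0)}$.

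Since $n\delta^2\le\sqrt T$, Chebyshev's inequality shows that, with probability at least $1-T^{-1/3}$, throughout parking
$$\|y\|\ge\rho/2,\qquad\langle e,y\rangle\ge0.95\|y\|.\tag{10}$$

### C.4 Realization by a Smooth Loss

**Reading the sample.** A writing step with $z_{i_s}=i$ contributes $\eta\gamma Z_s^2A_{s,t}\ge\eta\gamma Z_s^2/C$ to $r_i$. If $i\in b(S)$, these contributions total at least $\gamma/(Cn)$. All other contributions have independent symmetric signs and total $\widetilde O(\gamma/\sqrt T)$.

Let $\Pi$ rise smoothly from 0 at $\gamma T^{-2/5}$ to 1 at $2\gamma T^{-2/5}$, and put
$$\Pi_b(r)=\prod_{i\in b}\Pi(r_i)\prod_{i\notin b}\big(1-\Pi(r_i)\big).$$
After writing, $\Pi_b(r)=\mathbf 1\{b=b(S)\}$ in a polynomially small neighborhood of the ideal trajectory. The sums over $b$ of the norms of the first and second derivatives of $\Pi_b$ are polynomial in $T$.

**The loss on each cell.** Fix a smooth, compactly supported $\chi$ with $\chi(s)=s$ on $[-1,1]$. Along the ideal trajectory, $|p|$ and all $|r_i|$ are $\widetilde O(\gamma)$. Treat the writing and parking ranges as cells, and define $f_I$ as follows.

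- In the writing range, $f_I=-\gamma\chi(r_z)$.
- On a cell with a fixed value $a_t=a$, $f_I=a\chi(p)$.
- On a gate or sensor cell, $f_I=\chi(p)\sum_b\Pi_b(r)\,\tilde a_I(\vartheta_b)$. Here $\vartheta_b$ is the phase computed with $e_b$. The function $\tilde a_I$ is the prescribed $a_t$, smoothed within $T^{-5}$ of its jumps.
- In the parking range,
$$f_I=-\frac{\rho^2}{C}\sum_{b\ni z}\chi_1(\|y\|/\rho)\,\chi_2(\langle e_b,y\rangle/\|y\|).$$
The functions $\chi_1$ and $\chi_2$ rise smoothly from 0 to 1 on $[1/8,1/4]$ and $[0.9,0.92]$, respectively. The summands have disjoint supports.

Each $f_I$ has value, gradient and Hessian bounded by $1/2$. On gate and sensor cells, this holds because the factor $\sqrt h$ absorbs all polynomial factors when $C_1$ is large.

Let $\omega_I$ be the indicator of $I$ mollified at scale $T^{-C_3}$, so that $\sum_I\omega_I=1$. Define
$$\mathcal L(\theta;z)=\sum_I\omega_I(\sigma(x))\,f_I(p,r,y;z),\qquad\sigma(x)=\frac{\|x\|^2}{\eta^2D}.$$
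Wherever some $\omega_I$ varies, $\|\nabla\sigma\|\le2\sqrt T/(\eta\sqrt D)$ and $\|\nabla^2\sigma\|=2/(\eta^2D)$. Hence (G-1)–(G-3) hold once $d\ge T^C$.

**The two processes agree.** In the ideal process, the $c_s$ are independent of the $x$-block of the noise. Given the $c_s$, the coordinates of $x_t/\eta$ are i.i.d., with second moment $Q_t$ and fourth moment $O(T^2)$. So with probability $1-O(1/T)$, we have $|\sigma(x_t)-Q_t|\le T^2/\sqrt D$ for all $t$.

Choose $C_2$, and then $C_3$, large. By (6), with probability $1-O(1/T)$, every step between writing and parking enters a new cell, and every $Q_t$ is at least $2T^{-C_3}$ from all cell boundaries. A new cell has a fresh $\iota_I$. So with the same probability, all phases that are read are at least $T^{-4}$ from their jumps.

On these events and (10), the loss is affine along each segment $\theta_{t-1}\pm\mu u_t$, because $\mu\|u_t\|\le2/d$. Its finite difference is exactly the prescribed $c_t$. By induction, ZO-Adam follows the ideal process.

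At time $T$, the loss then equals $-\rho^2\mathbf 1\{z\in b(S)\}/C$. Since $|b(S)|\le n$, we get $\Gamma(\theta_T)\ge\rho^2/(2C)$. The failure probability is $O(T^{-1/3})=o(\rho^2)$. By averaging, some fixed choice of the $\varphi_j$ and $\iota_I$ gives
$$\epsilon_{\rm gen}\ge\rho^2/(4C)\ge\lambda^{-C'}\delta^{-2}.$$
This proves the theorem for $1\le\delta\le n^{1/4}$, where $\delta^{-2}\ge n^{-1/2}$.

### C.5 The Remaining Values of $\delta$

**The case $\delta<1$.** Take the construction for $\delta=1$, and multiply every $f_I$ except the parking loss by $\delta$. On the success event, each $c_t$ is multiplied by $\delta$. Since $\alpha$ is unchanged, so are the iterates and the final gap.

**The case $\delta>n^{1/4}$.** Here it suffices to obtain a gap of order $n^{-1/2}$. Let $z$ be uniform on $\{\pm1\}$, with sample mean $\bar z$, and let $r$ be a scalar. Use the writing loss $-\gamma z\chi(r)$, followed by one approach range. On the first gate, use the loss
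$$-z/4+\gamma^3h^2\chi(p)\big(1-\Pi(r)\big).$$
Beyond the gate, use the zero loss. The ideal process replaces $\Pi(r)$ by $\mathbf 1\{\bar z>0\}$.

Given $S$, the weights of the writing steps are independent of the indices $i_s$. After writing, Hoeffding's inequality therefore gives $r_t=\bar zM_t+\widetilde O(\gamma/\sqrt T)$ with $M_t\ge\gamma/C$. A positive $\bar z$ is at least $1/n$, so $\Pi(r_t)=\mathbf 1\{\bar z>0\}$. As in Section C.4, the real and ideal processes agree with probability $1-O(1/T)$.

If $\bar z>0$, the coefficients vanish in the gate, and Lemmas C.1 and C.2(a) keep the clock there. Otherwise the clock crosses the gate. Hence
$$\epsilon_{\rm gen}\ge\tfrac14\,\mathbb E\max\{\bar z,0\}-O(1/T)\ge n^{-1/2}/C.\qquad∎$$
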